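# Lower bounds for computing nonlocal operators with finite interaction distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal models such as peridynamics require the integral of a grid function over a neighborhood of every node. Tian and Engquist compute these integrals in $O(N^{2-1/d})$ operations for $N$ nodes in dimension $d\ge2$, and suggest that shapes other than boxes may lower the exponent. We determine how much linear algorithms can gain in four settings. With exact quadrature and $d=2,3$ they gain at most a constant factor, even for balls whose radius is a generic affine function. With first order accuracy in the maximum norm, the worst-case exponent remains $2-1/d$ for symmetric $\frac12$-Lipschitz horizons $\delta(x,y)$, and it is $3/2-1/(2d)$ for convex neighborhoods of bounded curvature. The main result concerns balls with an $\alpha$-Hölder radius, at the same accuracy. Among algorithms with a polylogarithmic cancellation ratio, a class that contains the Tian–Engquist method and allows subtraction, the worst-case exponent is exactly $1+\frac{(d-1)(1-\alpha)}{d(d+1-2\alpha)}$. For arbitrary radii in a fixed range this is $7/6$ in both two and three dimensions.

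## 1. Introduction

In peridynamics and nonlocal diffusion, a point $x$ interacts with all points of a neighborhood $\mathcal H_x$, usually a ball whose radius $\delta$ is called the horizon [8]. For a fixed horizon the discrete operator is dense. The FFT applies it quickly in a homogeneous medium, but a variable horizon destroys the convolution structure. The jump of the kernel across $\partial\mathcal H_x$ also obstructs far field compression.

Tian and Engquist [18] split the kernel into a part that is regular away from the origin and a truncated polynomial. The model problem for the second part is the evaluation of

$$
Au(x)=\int_{\mathcal H_x}u(y)\,dy \tag{1.1}
$$

at all $N$ nodes. They decompose each neighborhood into dyadic boxes and add precomputed box sums, at a cost of $O(N^{2-1/d})$ for $d\ge2$. They leave open whether other geometries, such as curvelets, can do better. This work gives lower bounds on the cost, together with algorithms that attain them up to logarithms.

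Let $\Omega=[0,1]^d$ with $d\ge2$, and put $n=2^L$, $h=1/n$ and $N=n^d$. The cells are the cubes of side $h$ centered on the lattice $\mathbb G=h(\mathbb Z+\frac12)^d$, and the set of nodes is $X=\mathbb G\cap\Omega$. A node is *interior* if it lies in $[\frac13,\frac23]^d$. The function $u$ is constant on cells and vanishes outside $\Omega$. Horizons lie in $[\frac18,\frac14]$. Throughout, $N$ is sufficiently large and $c,C$ are positive constants independent of $N$.

A *linear algorithm* with $S$ steps starts from the nodal values $v_1,\dots,v_N$ of $u$ and computes

$$
v_j=a_jv_{j'}+b_jv_{j''},\qquad j',j''<j,\qquad N<j\le N+S .
$$

Each node $x$ has its own output step $o(x)$. The indices and the real weights may depend on the neighborhoods in any way, so setup is free. We write $v_j=\int\phi_ju$, where $\phi_j$ is constant on cells and vanishes outside $\Omega$.

The algorithm is *exact* if $v_{o(x)}=Au(x)$. It is *first order*, with a fixed constant $E$, if $|v_{o(x)}-Au(x)|\le Eh\|u\|_\infty$ for all $u$ and $x$. Equivalently,

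$$
\sum_{y\in\mathbb G}|\phi_{o(x)}(y)-\chi_x(y)|\le En^{d-1}, \tag{1.2}
$$

where $\chi_x(y)$ is the fraction of the cell of $y$ lying in $\mathcal H_x\cap\Omega$. The method of [18] counts cut cells in full and is first order. It becomes exact, at the same order of cost, if cut cells are weighted by their partial volumes as in [17].

The table lists the optimal exponents of $N$ proved below. The last three rows are worst-case statements, and their hard examples depend on $N$ and $E$.

| Neighborhoods | Accuracy | Exponent | Linear algorithms covered |
|---|---|---|---|
| balls, generic affine $\delta(x)$, $d=2,3$ | exact | $2-\frac1d$ | all |
| symmetric $\frac12$-Lipschitz $\delta(x,y)$ | first order | $2-\frac1d$ | all |
| convex, bounded curvature | first order | $\frac32-\frac1{2d}$ | all |
| balls, $\alpha$-Hölder $\delta(x)$, $0\le\alpha\le1$ | first order | $1+\frac{(d-1)(1-\alpha)}{d(d+1-2\alpha)}$ | those with $\kappa\le\log^{O(1)}N$ |

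The cancellation ratio $\kappa$ is defined in Section 3. Roughly, it compares the total boundary of the large regions used for one output with the boundary of the ball. The method of [18], with pairwise summation, has $\kappa=O(\log N)$.

The closest earlier algorithm is the halfbox quadtree of da Fonseca and Mount [11], used for smooth ranges in [1]. At tolerance $h$ it gives the exponent $3/2-1/(2d)$. Our algorithm adds a curvature parameter to that construction, and it shares rounded subproblems as in the fast Radon transform [5]. For smooth horizons, near-linear evaluation of a spectral discretization is known from the butterfly algorithm [7].

Related lower bounds concern semigroup data structures for approximate ball queries [2], offline simplex queries without subtraction [9], and the reporting of points in annuli [3]. They do not cover algorithms that know the balls in advance and may subtract. Our main proof starts from the principle of Nechiporuk and Mehlhorn that a matrix without large all-ones blocks is hard to apply without cancellation [4, 15]. The matrix of (1.1) has very large such blocks, so we apply the principle to its mixed differences and extend it to tolerate cancellation. The bounds for unrestricted algorithms use two classical tools, transcendence degree [6] and the counting of sign patterns [14].

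Section 2 proves the bounds for unrestricted algorithms. Section 3 proves the main lower bound, and Section 4 gives the matching algorithm.

## 2. The role of quadrature and of shape

### 2.1. Exact quadrature with an affine horizon

For a constant horizon, the FFT evaluates (1.1) exactly in $O(N\log N)$ steps. An arbitrarily small tilt of the horizon removes all of this gain.

**Theorem 2.1.** *Let $d=2$ or $3$, and let $1,\gamma_1,\dots,\gamma_d$ be real numbers that are linearly independent over the algebraic numbers. Let $J$ be the interval of those $s$ for which $\delta(x)=s+\gamma\cdot x$ maps $\Omega$ into $(\frac18,\frac14)$. For all but countably many $s\in J$ and all large $N$, every exact linear algorithm for $\mathcal H_x=B(x,\delta(x))$ has $S\ge cN^{2-1/d}$.*

We use Ostrowski's theorem [16]. Let $\mathbb K$ be a field of meromorphic functions that contains $\mathbb C$ and is closed under differentiation. If finitely many functions with derivatives in $\mathbb K$ are algebraically dependent over $\mathbb K$, then some nontrivial linear combination of them, with constant coefficients, lies in $\mathbb K$.

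*Proof.* Let $x$ be an interior node, and let $a=(a_1,\dots,a_{d-1})$ be strictly increasing with entries in $h(\mathbb Z+\frac12)\cap(0,\frac1{16})$. There are $M\ge cN^{2-1/d}$ pairs $(x,a)$. The set $\{y\in\Omega: y_i-x_i>a_i \text{ for } i<d\}$ is a union of cells. If $u$ is its indicator, then $Au(x)=V_a(\delta(x)^2)$, where

$$
V_a(t)=2\int_{\{z\in\mathbb R^{d-1}:\ z_i>a_i\}}(t-|z|^2)_+^{1/2}\,dz .
$$

For $d=2$, put $\Theta_a=V_a'=\arccos(a_1/\sqrt t)$. For $d=3$, the function $V_a'$ is homogeneous of degree one in $(\sqrt t,a_1,a_2)$, and Euler's identity gives

$$
\Theta_a:=2tV_a''-V_a'=a_1\arccos\frac{a_2}{\sqrt{t-a_1^2}}+a_2\arccos\frac{a_1}{\sqrt{t-a_2^2}} .
$$

In both cases it follows that $V_a$ is analytic for $t>|a|^2$. Substitute $t=r^2$ with $r=s+\gamma\cdot x$, and call the resulting functions of $s$ $V_{x,a}$ and $\Theta_{x,a}$. Then

$$
\frac{d\Theta_{x,a}}{ds}=\frac1{\sqrt{r^2-|a|^2}}\times
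\begin{cases}
a_1/r, & d=2,\\[2pt]
a_1a_2\,r\left(\dfrac1{r^2-a_1^2}+\dfrac1{r^2-a_2^2}\right), & d=3 .
\end{cases} \tag{2.1}
$$

Let $\mathbb K$ be generated over $\mathbb C(s)$ by all the square roots in (2.1). We claim that the $M$ functions $\Theta_{x,a}$ are algebraically independent over $\mathbb K$. Otherwise, by Ostrowski's theorem, a nontrivial constant combination of the functions (2.1) has a primitive in $\mathbb K$.

By the hypothesis on $\gamma$, different pairs $(x,|a|)$ give disjoint sets of branch points $s=-\gamma\cdot x\pm|a|$. Continuation around a branch point therefore changes the sign of just one square root. Hence the part of the combination with a fixed $(x,|a|)$ also has an algebraic primitive, and so it has no simple pole. For $d=2$ this part is a single term with a simple pole at $r=0$. For $d=3$ the term indexed by $a$ has a simple pole at $r=a_1$, which no other term of this part shares. All coefficients must vanish, which proves the claim.

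Let $\mathcal B$ be a maximal subfamily of the $V_{x,a}$ that is algebraically independent over $\mathbb K$. Each $V_{x,a}$ is algebraic over $\mathbb K(\mathcal B)$. Differentiating its minimal equation twice shows that $\Theta_{x,a}$ is algebraic over $\mathbb K(\mathcal B,\mathcal B',\mathcal B'')$. Thus $|\mathcal B|\ge M/3$.

A nonzero polynomial with rational coefficients in the members of $\mathcal B$ is a nonzero analytic function on $J$. So the values of these members are algebraically independent over $\mathbb Q$ for all $s$ outside a countable set, which we may take to be the same for every $N$. For an exact algorithm, these values are integer polynomials in its $2S$ weights. Therefore $2S\ge M/3$. ∎

### 2.2. Two-point horizons and convex neighborhoods

Theorem 2.1 depends on exactness. The next result allows first order error. It treats the symmetric horizons of the divergence type model in [18], and neighborhoods that satisfy the curvature hypothesis in the complexity analysis of [18].

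**Theorem 2.2.** *Fix $E$ and let $N$ be large.*

*(a) There is a symmetric function $\delta(x,y)\in[\frac18,\frac14]$, $\frac12$-Lipschitz in each variable, such that every first order linear algorithm for $\mathcal H_x=\{y:|y-x|<\delta(x,y)\}$ has $S\ge cN^{2-1/d}/\log N$.*

*(b) There are convex neighborhoods, with all principal curvatures in $[4,6]$, for which every first order linear algorithm has $S\ge cN^{3/2-1/(2d)}/\log N$.*

For any horizon as in (a), the function $|y-x|-\delta(x,y)$ is Lipschitz in $y$ and increases along rays from $x$ at rate at least $\frac12$. Hence $\partial\mathcal H_x$ meets $O(\ell^{1-d})$ dyadic cubes of side $\ell$, and the method of [18] takes $O(N^{2-1/d})$ steps. In both (a) and (b), each boundary meets at most $C_0n^{d-1}$ cells, with $C_0=C_0(d)$.

*Proof.* Let $\mathcal F$ be a family of such neighborhood systems. Suppose that for any two members, the neighborhoods of some interior node have a symmetric difference of volume greater than $(4E+2C_0)h$. We first show that some member needs $c\log|\mathcal F|/\log N$ steps.

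By (1.2), the set $\{\phi_{o(x)}>\frac12\}$ differs from $\mathcal H_x\cap\Omega$ in volume at most $(2E+C_0)h$. The signs of the $N^2$ numbers $\phi_{o(x)}(y)-\frac12$ therefore determine the member of $\mathcal F$.

Suppose that $S$ steps suffice for every member. We may assume $N\le S\le N^2$. There are at most $(N+S)^{2S+N}$ choices of operands and outputs. For each choice, our $N^2$ numbers are polynomials of degree at most $S$ in the $2S$ weights. Any $M$ real polynomials of degree at most $D$ in $k$ variables have at most $(50DM)^k$ sign patterns [14, Section 6.2]. Thus $|\mathcal F|\le N^{CS}$, as required.

To construct $\mathcal F$, take $k\asymp\ell^{1-d}$ points $\omega_i$ on the sphere $|\omega|=\frac15$, at mutual distances at least $3\ell$. A greedy choice gives a code $\mathcal C\subset\{0,1\}^k$ with at least $2^{ck}$ words, any two of which differ in at least $k/4$ places. Let $K$ be a large constant.

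(a) Let $\ell=Kh$. Take $\asymp\ell^{-d}$ nodes $p$ within $\frac1{20}$ of the center of $\Omega$, at mutual distances at least $3\ell$. Assign a word $\sigma(p)\in\mathcal C$ to each, and set

$$
b(x,y)=\tfrac14\sum_{p,i}\sigma_i(p)\big(\ell-|x-p|-|y-p-\omega_i|\big)_+,\qquad
\delta(x,y)=\tfrac15+b(x,y)+b(y,x).
$$

The terms of $b$ have disjoint supports, so $\delta$ has the stated properties. Also $b(y,p)=0$ for every $y$. Hence $\mathcal H_p$ is $B(p,\frac15)$ together with disjoint bumps, one for each $i$ with $\sigma_i(p)=1$. The $i$th bump contains $B(p+\omega_i,\ell/5)\setminus B(p,\frac15)$, so its volume is at least $c\ell^d$.

Different words thus give neighborhoods that differ in volume at least $c\ell=cKh$, with $c$ independent of $K$. For large $K$ the family is separated as required, and $\log|\mathcal F|\ge c\ell^{1-2d}$.

(b) Let $\ell=K\sqrt h$. Let $\psi\ge0$ be smooth, supported in $B(0,1)$ and equal to $1$ on $B(0,\frac12)$. Assign a word $\sigma(x)\in\mathcal C$ to each interior node, put $\sigma(x)=0$ at the other nodes, and set

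$$
\mathcal H_x=\Big\{y:\ |y-x|<\tfrac15+\epsilon\ell^2\sum_i\sigma_i(x)\,\psi\Big(\frac{y-x-\omega_i}{\ell}\Big)\Big\}.
$$

The perturbation is $O(\epsilon)$ in $C^2$. For a small $\epsilon=\epsilon(d)$, these sets are convex with curvatures in $[4,6]$. Each bump has volume at least $c\ell^{d+1}$, so different words give a difference of at least $cK^2h$. For large $K$ the family is separated, and $\log|\mathcal F|\ge cN\ell^{1-d}$. ∎

## 3. The role of roughness of the horizon

We now take $\mathcal H_x=B(x,\delta(x))$, which is the case implemented in [18]. At first order accuracy these neighborhoods are described by $O(N\log N)$ bits, so counting gives no superlinear bound.

For $0\le\alpha\le1$, let $\mathcal D_\alpha$ be the set of functions $\delta:X\to[\frac18,\frac14]$ with $|\delta(x)-\delta(x')|\le|x-x'|^\alpha$ for $x\ne x'$. The class $\mathcal D_0$ imposes no regularity. Put

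$$
w=n^{\frac{1-\alpha}{d+1-2\alpha}},\qquad \Lambda=w^2h,\qquad \tau(\alpha)=1+\frac{(d-1)(1-\alpha)}{d(d+1-2\alpha)} .
$$

Then

$$
1\le w\le n^{1/3},\qquad \Lambda^{\alpha-1}=w^{d-1},\qquad Nw^{d-1}=N^{\tau(\alpha)} . \tag{3.1}
$$

### 3.1. Measuring cancellation

For a finitely supported function $f$ on $\mathbb G$, define the mixed difference and its norm by

$$
Df(y)=\sum_{\iota\in\{0,1\}^d}(-1)^{\iota_1+\dots+\iota_d}f(y+h\iota),\qquad \|Df\|=\sum_y|Df(y)| .
$$

If $f$ is the indicator of a union of cells, then $\|Df\|$ counts its corners. It equals $2^d$ for a box, and it is always at most $Cn^{d-1}$ times the perimeter.

View an algorithm as a graph with two weighted edges entering each step. Let $c_{x,j}$ be the sum, over all paths from $j$ to $o(x)$, of the product of the weights on the path. In particular $c_{x,o(x)}=1$. An edge $e$ from $i$ to $j$ with weight $a$ contributes the *piece*

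$$
f_{x,e}=c_{x,j}\,a\,\phi_i
$$

to the output at $x$. Call the piece *long* if $\|Df_{x,e}\|\ge n^{(d-1)/2}$. The *cancellation ratio* of the algorithm is

$$
\kappa=1+n^{1-d}\max_x\sum_{e:\ f_{x,e}\text{ long}}\|Df_{x,e}\| . \tag{3.2}
$$

Pieces may have any shape and sign, and those that are not long are not charged at all.

In the method of [18], the pieces that form the box sums have $O(1)$ corners and are not long. Each output adds $O(n^{d-1})$ boxes, and under pairwise summation each box enters $O(\log N)$ partial sums. Thus $\kappa=O(\log N)$.

**Theorem 3.1.** *Fix $d\ge2$, $0\le\alpha<1$ and $E$. For every large $N$ there is $\delta\in\mathcal D_\alpha$ such that every first order linear algorithm satisfies*

$$
S\ \ge\ \frac{c\,N^{\tau(\alpha)}}{\kappa^{d+2}\log N}.
$$

For $\alpha=1$ the corresponding bound is the trivial $S\ge N$.

The proof has three parts. Every output must have many corners near its sphere. For a suitable horizon, no large set of such corners is useful to many nodes. Each output must then be assembled from about $w^{d-1}$ parts, by steps that few other outputs share.

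### 3.2. Corners of the computed kernel

For a constant $R$, a point $z\in\Omega$ and $r\in[\frac18,\frac14]$, define the shell

$$
\Sigma(z,r)=\Big\{y\in X:\ \big||y-z|-r\big|\le Rh,\quad y_1-z_1\ge\tfrac1{32\sqrt d}\Big\},
$$

and write $\Sigma_x=\Sigma(x,\delta(x))$.

**Lemma 3.2.** *There are $R$ and $c_0\in(0,1)$, depending only on $d$ and $E$, with the following property. For every first order algorithm and every interior node $x$, we have $D\phi_{o(x)}\ge c_0$ at no fewer than $c_0n^{d-1}$ points of $\Sigma_x$.*

*Proof.* Let $D_K$ be the mixed difference with step $Kh$, where $K$ is an integer. Then

$$
D_Kf(y)=\sum_{\iota\in\{0,\dots,K-1\}^d}Df(y+h\iota). \tag{3.3}
$$

Consider the lattice points $y=x+\rho\omega$ such that $|\omega|=1$, all $\omega_i\ge1/(2\sqrt d)$, and

$$
\delta(x)-\frac{Kh}{2\sqrt d}+\sqrt d\,h\le\rho\le\delta(x)-\sqrt d\,h .
$$

For large $K$ there are at least $c_dKn^{d-1}$ of them. The cell of such a point lies inside the ball. For nonzero $\iota\in\{0,1\}^d$ we have $|y+Kh\iota-x|\ge\rho+Kh/(2\sqrt d)$, so the cell of $y+Kh\iota$ lies outside. Thus $D_K\chi_x(y)=1$.

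By (1.2), $D_K\phi_{o(x)}<\frac12$ at no more than $2^{d+1}En^{d-1}$ of these points. Fix $K$ so large that at least $n^{d-1}$ points remain. By (3.3), each remaining point gives a point $y+h\iota$ at which $D\phi_{o(x)}\ge K^{-d}/2$. No point arises more than $K^d$ times. Take $c_0=K^{-d}/2$ and $R=2\sqrt d\,K$. ∎

### 3.3. A horizon with little overlap

Fix this $R$ and put $m=(n/w)^{d-1}$. For a tuple $Y=(y_0,\dots,y_d)$ of nodes, let

$$
T(Y)=\Big\{\sum_it_iy_i:\ \sum_it_i=1,\ |t_i|\le1\Big\}.
$$

Call $Y$ *rich* if some shell $\Sigma(z,r)$ contains $Y$ and at least $m$ points of $T(Y)$. This notion does not depend on $\delta$.

**Lemma 3.3.** *For $\alpha<1$ there is $\delta\in\mathcal D_\alpha$ such that each rich tuple lies in $\Sigma_x$ for at most $C\log N$ nodes $x$.*

*Proof.* We add noise to a sawtooth function. Let

$$
\delta(x)=g(x_1)+\xi_x,\qquad g(t)=\tfrac18+\tfrac1{16}w^{d-1}\operatorname{dist}(t,2\Lambda\mathbb Z),
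$$

where the $\xi_x$ are independent and uniform on $[0,h^\alpha/16]$. By (3.1),

$$
|g(t)-g(t')|\le\tfrac1{16}\min\big(\Lambda^{\alpha-1}|t-t'|,\ \Lambda^\alpha\big)\le\tfrac1{16}|t-t'|^\alpha .
$$

Distinct nodes are at least $h$ apart, so $\delta\in\mathcal D_\alpha$. We will prove that every rich $Y$ satisfies

$$
\sum_{x\in X}\Pr(Y\subset\Sigma_x)\le C . \tag{3.4}
$$

These events are independent, so the probability that at least $k$ of them occur is at most $C^k/k!$. Taking $k=C'\log N$ and summing over the at most $N^{d+1}$ tuples then proves the lemma.

*The convex hull.* Let $\Sigma(z,r)$ be a shell that makes $Y$ rich. Let $G$ consist of the points of $\partial B(z,r)$ within distance $(R+1)h$ of $T(Y)\cap\Sigma(z,r)$. Its area is at least $cmh^{d-1}=cw^{1-d}$, so its diameter $\rho$ is at least $c/w$.

Let $W$ be the convex hull of $G$. For $p\in G$, the cone over $G$ with apex $p$ lies in $W$. Its volume is the surface integral

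$$
\frac1d\int_G(y-p)\cdot\frac{y-z}{r}=\frac1{2dr}\int_G|y-p|^2 .
$$

Averaging over the two endpoints $p$ of a diameter of $G$ gives

$$
|W|\ge c\rho^2w^{1-d}. \tag{3.5}
$$

*The possible centers.* Suppose that $Y\subset\Sigma_x$. The function

$$
y\mapsto|y-x|^2-\delta(x)^2-|y-z|^2+r^2
$$

is affine, with gradient $2(z-x)$. It is $O(h)$ on $Y$, and hence on $T(Y)$, on $G$ and on $W$. For a suitable constant $C_1$, the whole cell of $x$ therefore lies in $z+Z$, where

$$
Z=\{\zeta:\ |\zeta\cdot(y-y')|\le C_1h\ \text{ for all }y,y'\in W\}.
$$

This is $C_1h$ times the polar body of $W-W$. By the Blaschke–Santaló inequality [13], the volumes of a symmetric convex body and its polar have product at most $|B(0,1)|^2$. So (3.5) gives $|Z|\le Ch^dw^{d-1}\rho^{-2}$.

Fix $p\in G$ and put $\omega=(p-z)/r$. Then $\omega_1\ge c$, and for $y\in G$ we have $0\le\omega\cdot(p-y)=|y-p|^2/(2r)\le4\rho^2$. Thus $Z$ contains a segment of length $ch/\rho^2$ parallel to $\omega$. Let $Z'$ be the projection of $Z$ onto $\omega^\perp$. The volume of a convex body is at least $1/d$ times the length of any chord times the area of the projection along that chord. Using also $\rho\ge c/w$, we obtain

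$$
|Z'|\le C(hw)^{d-1},\qquad |Z|/\Lambda\le C(hw)^{d-1}. \tag{3.6}
$$

*The possible radii.* The event $y_0\in\Sigma_x$ confines $\xi_x$ to an interval of length $2Rh$, so its probability is at most $Ch^{1-\alpha}$. The probability is zero unless the cell of $x$ lies in

$$
F=\big\{x'\in\mathbb R^d:\ \big|g(x_1')-|x'-y_0|\big|\le C_2h^\alpha\big\}
$$

for a suitable constant $C_2$.

Along a line parallel to $\omega$, the function $g(x_1')$ has slope $\pm\omega_1w^{d-1}/16$ on consecutive intervals of length at least $\Lambda$. The function $|x'-y_0|$ is $1$-Lipschitz, and $w\to\infty$ because $\alpha<1$. Each of these intervals therefore meets $F$ in length at most $Ch^\alpha w^{1-d}$. A chord of length $t$ meets at most $2+t/\Lambda$ of them. Integrating over the chords of $z+Z$ and using (3.6),

$$
|F\cap(z+Z)|\le Ch^\alpha w^{1-d}\big(|Z'|+|Z|/\Lambda\big)\le Ch^{\alpha+d-1}.
$$

So at most $Ch^{\alpha-1}$ nodes contribute to (3.4), and each contributes at most $Ch^{1-\alpha}$. ∎

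Fix this $\delta$. Intermediate results of an algorithm are weighted and need not lie in a shell, so we need a version of Lemma 3.3 for measures. Let $0<\theta\le1$. Say that a probability measure $\nu$ on $\mathbb G$ *serves* the node $x$ if there is a set $P\subset\Sigma_x$ with

$$
\nu(P)\ge\theta,\qquad \nu(y)\le\frac{\nu(P)}{2m}\quad\text{for all }y\in P .
$$

**Lemma 3.4.** *Every probability measure serves at most $C\theta^{-d-1}\log N$ nodes.*

*Proof.* We use a sample compression argument, as in [10]. Suppose that $\nu$ serves $x$. Fix $M=M(d)$ with $M^{d+1}2^{d+1-M}\le\frac12$, and draw $M$ independent points from $\nu$ conditioned on $P$.

Choose sample points spanning a simplex of maximal volume in the affine hull of the sample. By Cramer's rule, the barycentric coordinates of every sample point lie in $[-1,1]$. Adding sample points if necessary, we get $d+1$ distinct indices whose tuple $Y$ has the whole sample in $T(Y)$.

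Now fix any $d+1$ distinct indices and condition on their tuple $Y$. If $Y$ is not rich, then $T(Y)$ contains fewer than $m$ points of $P$. The other sample points then all fall in $T(Y)$ with probability at most $2^{d+1-M}$. By the choice of $M$, the sample contains a rich tuple with distinct indices with probability at least $\frac12$. A single tuple of independent draws is therefore rich with probability at least $1/(2M^{d+1})$.

It follows that $d+1$ independent draws from $\nu$ itself form a rich tuple in $\Sigma_x$ with probability at least $c\theta^{d+1}$. By Lemma 3.3, the sum of these probabilities over $x$ is at most $C\log N$. ∎

### 3.4. Proof of Theorem 3.1

Take a first order algorithm for this $\delta$, and put

$$
H=\frac{2\kappa}{c_0},\qquad \theta=\frac{c_0^2}{4\kappa}.
$$

Fix an interior node $x$. By (3.2), the sum of $|Df_{x,e}(y)|$ over the long pieces exceeds $H$ at no more than $c_0n^{d-1}/2$ points $y$. Remove these from the points given by Lemma 3.2. The remaining set $P\subset\Sigma_x$ satisfies

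$$
\sum_{y\in P}D\phi_{o(x)}(y)\ge\tfrac12c_0^2n^{d-1}, \tag{3.7}
$$

and every long piece has $|Df_{x,e}|\le H$ on $P$.

Let $\mu_e=\sum_{y\in P}|Df_{x,e}(y)|$. Call an edge *heavy* if $\mu_e\ge2mH$. Its piece is then long, because $m\ge n^{(d-1)/2}$. Call a heavy edge *useful* if also $\mu_e\ge\theta\|Df_{x,e}\|$. By (3.2),

$$
\sum_{e\text{ heavy, not useful}}\mu_e\le\theta\kappa n^{d-1}=\tfrac14c_0^2n^{d-1}. \tag{3.8}
$$

If a useful edge leaves the vertex $i$, then the measure $\nu_i=|D\phi_i|/\|D\phi_i\|$ serves $x$, with the set $P$. This measure depends only on $i$. The vertex $i$ is not an input, since the measure of an input is supported on $2^d<2m$ points.

Let $U_x$ consist of $o(x)$ and both endpoints of every useful edge. It contains no inputs. At any step $j$, the pieces on the incoming edges sum to $c_{x,j}\phi_j$. The pieces on the outgoing edges have the same sum, except at $j=o(x)$, where their sum is zero. Summing over $U_x$ gives

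$$
\phi_{o(x)}=\sum_{e\text{ enters }U_x}f_{x,e}-\sum_{e\text{ leaves }U_x}f_{x,e}.
$$

No edge in these sums is useful. Apply $D$ and sum over $P$. By (3.7) and (3.8), the edges here that are not heavy have total $\mu_e$ at least $\frac14c_0^2n^{d-1}$. Each has $\mu_e<2mH$. The number of edges with an endpoint in $U_x$ is therefore at least

$$
\frac{c_0^2n^{d-1}}{8mH}=\frac{c_0^3\,w^{d-1}}{16\,\kappa}. \tag{3.9}
$$

A step $j$ belongs to $U_x$ only if $j=o(x)$ or one of $\nu_j,\nu_{j'},\nu_{j''}$ serves $x$. By Lemma 3.4, this happens for at most $C\kappa^{d+1}\log N$ nodes. Sum (3.9) over the interior nodes. Each of the $2S$ edges is counted at most $C\kappa^{d+1}\log N$ times, so

$$
S\,\kappa^{d+1}\log N\ge cNw^{d-1}/\kappa .
$$

Together with (3.1), this proves the theorem. ∎

## 4. The sharing of partial sums

We now show that the exponent in Theorem 3.1 is attained.

**Theorem 4.1.** *Let $0\le\alpha\le1$. For every $\delta\in\mathcal D_\alpha$ there is a first order linear algorithm, with $E$ depending only on $d$, such that*

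$$
S=O\big(N^{\tau(\alpha)}\log^{d+3}N\big),\qquad \kappa=O(\log N).
$$

We keep the tree of dyadic panels from [18], but round the sphere each time the recursion enters a panel. Nodes whose rounded spheres agree on a panel share all the work below it.

On a panel $Q$ with center $z$ and side $\ell$, consider polynomials of the form

$$
q(y)=q_0+q_1\cdot\frac{y-z}{\ell}+q_2\frac{|y-z|^2}{\ell^2},\qquad q_0,q_2\in\mathbb R,\quad q_1\in\mathbb R^d .
$$

This space is the same for all panels. Let $[q]_Q$ be obtained by rounding these $d+2$ coefficients to the nearest multiples of $h/L$. The ball $\mathcal H_x$ is the set where

$$
q^x(y)=\frac{|y-x|^2-\delta(x)^2}{2\delta(x)}
$$

is negative. The algorithm has three steps.

**Step 1.** *Initialization.* Start from the pairs $(\Omega,[q^x]_\Omega)$ for $x\in X$. A pair $(Q,q)$ is *empty* if $q\ge0$ on $Q$. Otherwise it is *full* if $q\le0$ on $Q$ or if $Q$ is a cell. All other pairs are *active*. An active pair generates the pairs $(Q',[q]_{Q'})$ for the $2^d$ children $Q'$ of $Q$. Equal pairs are stored once. This step does not involve $u$.

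**Step 2.** *Panel sums.* Compute $\int_Qu$ for every panel, in $O(N)$ operations.

**Step 3.** *Shared sums.* Assign $0$ to each empty pair and $\int_Qu$ to each full pair. Going up the tree, assign to each active pair the sum of the values of the pairs it generates. The output at $x$ is the value of its starting pair.

*Proof of Theorem 4.1.* We check the accuracy, the cancellation ratio and the cost.

*Accuracy.* A rounding error made at an ancestor of $Q$ has coefficients $O(h/L)$ when expanded on $Q$. So if $(Q,q)$ is reached from $x$, the coefficients of $q-q^x$ on $Q$ are $O(h)$. We also have $|q^x(y)|\ge\frac12\operatorname{dist}(y,\partial\mathcal H_x)$. The output is therefore the integral of $u$ over a union of cells that agrees with $\mathcal H_x\cap\Omega$ outside distance $Ch$ of the sphere. This gives (1.2).

*Cancellation.* The regions added for one output are disjoint, so all pieces are indicators. The pieces from Step 2 are not long. A node reaches $O(\ell^{1-d})$ active pairs of side $\ell$, and each gives $O(1)$ pieces. Apart from $O(1)$ panel vertices, the corners of such a piece lie within $Ch$ of the sphere, so there are $O((\ell/h)^{d-1})$ of them. Each level thus contributes $O(1)$ to $\kappa$.

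*Cost.* The number of steps is at most a constant times the sum of $N$ and the number of active pairs. There are $O(N\ell^{1-d})$ active pairs of side $\ell$. This is $O(Nw^{d-1})$ when $\ell\ge\ell_0/w$, where $\ell_0<1$ is a small constant.

For $\ell<\ell_0/w$, put $\lambda=\min(1,h/\ell^2)$. Then

$$
\lambda\ge\Lambda,\qquad \ell\lambda\ge h,\qquad \ell^2\lambda\le h .
$$

By the Hölder condition, $O(\lambda^{\alpha-d-1})$ cubes of side $\lambda$ cover the graph of $\delta$. Consider the nodes $x$ for which $(x,\delta(x))$ lies in one of these cubes. Their active panels lie within $C(\ell+\lambda)$ of a single sphere, so there are $O(\ell^{-d}(\ell+\lambda))$ such panels.

Fix one of these panels, and consider those of the nodes for which it is active. The coefficients of $q^x$ are

$$
q_0=q^x(z)=O(\ell),\qquad q_1=\frac{\ell(z-x)}{\delta(x)},\qquad q_2=\frac{\ell^2}{2\delta(x)},
$$

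and they satisfy $|q_1|^2=\ell^2+4q_0q_2$. In particular $|q_1|\ge\ell/2$ if $\ell_0$ is small.

Over these nodes, $q_0$ varies by $O(\min(\ell,\lambda))$, $q_1$ by $O(\ell\lambda)$ and $q_2$ by $O(h)$. Once $q_0$ is fixed to within $h$, the identity fixes $|q_1|$ to within $O(h)$. The coefficient vectors are thus covered by

$$
O\Big(\frac{\min(\ell,\lambda)}h\Big(\frac{\ell\lambda}h\Big)^{d-1}\Big)
$$

cubes of side $h$. There are $O(L^{d+2})$ rounded vectors within distance $O(h)$ of each such cube.

Multiplying by the number of panels gives $O(L^{d+2}(\lambda/h)^d)$ active pairs for each cube covering the graph. The whole level therefore has at most

$$
CL^{d+2}N\lambda^{\alpha-1}\le CL^{d+2}N\Lambda^{\alpha-1}=CL^{d+2}Nw^{d-1}
$$

active pairs. Summing over the levels completes the proof. ∎

The truncated polynomial kernels of [18] with horizon $\delta(x)$ are handled by running Steps 2 and 3 on a fixed number of moments of $u$.

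The same construction recovers the halfbox bound [1, 11], which matches Theorem 2.2(b). For a convex neighborhood of bounded curvature, stop the box decomposition at side $\asymp\sqrt h$. In each of the $O(n^{(d-1)/2})$ boundary panels, start Step 1 from the signed distance to a tangent plane. This moves the boundary by $O(h)$. The unrounded coefficients of an active pair now satisfy $q_2=0$, $|q_1|=\ell$ and $q_0=O(\ell)$, so each level has $O(L^{d+1}N)$ active pairs. The total cost is $O(N^{3/2-1/(2d)})$.

## 5. Conclusion

How far the exponent $2-1/d$ can be lowered depends on the accuracy and on the horizon. No linear algorithm lowers it for exact quadrature with a generic affine horizon in two or three dimensions. None lowers it in the worst case for symmetric Lipschitz horizons, even at first order accuracy.

Flat boundary pieces of diameter $\sqrt h$, which is the curvelet scale, give the optimal first order exponent for general convex neighborhoods of bounded curvature. Balls allow longer pieces that keep their curvature. For arbitrary radii, pieces of diameter $h^{1/(d+1)}$ give the exponent $1+\frac{d-1}{d(d+1)}$, and no geometry does better while the cancellation ratio stays polylogarithmic.

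Several questions remain. Theorem 3.1 weakens as $\kappa$ grows, so it does not exclude faster methods with extensive cancellation, as may occur in global Fourier transforms. The first order bounds concern an error that is uniform over all bounded inputs, and they do not address smooth inputs, weaker norms or randomized evaluation. Theorem 2.1 is proved only for $d=2,3$ and gives no bound at finite precision. Finally, the algorithm of Section 4 has not been tested numerically, and its logarithmic factors have not been optimized.
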